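# Active Seriation without Separation: Near-Optimal Recovery for Every Robinson Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In active seriation, a learner orders $n$ items by querying noisy entries of a permuted Robinson matrix. Existing guarantees require all neighbouring entries to differ by a common gap. We remove this assumption. We give one polynomial-time algorithm with two guarantees, valid for all Robinson matrices, ties included.

First, after $T$ queries the reordered matrix is within $\tilde O(n^3/T)$ of the Robinson cone, in a squared Frobenius distance scaled by the noise and capped entrywise. This is the minimax rate. With $\binom n2$ binary observations it equals $\tilde O(n)$, whereas under the planted clique conjecture no efficient batch method reaches $n^{3/2-\varepsilon}$.

Second, the algorithm recovers and certifies the exact ordering with $\tilde O(n^2/\kappa)$ queries, where $\kappa$ is the distance to the nearest matrix with another ordering. Up to logarithms, this is minimax optimal, and there is no matrix on which a non-adaptive design can certify the ordering sooner.

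## 1 Introduction

Seriation asks for an arrangement of $n$ items on a line in which similar items are close. It was formalized for the dating of archaeological deposits (Robinson, 1951), and it also arises in genome assembly and sparse matrix reordering. When similarities are costly to measure, one would like to choose which pairs to observe.

Cheshire and Issartel (2026) introduced this active problem. They showed that its sample complexity is of order $\sigma^2 n\ln n/\Delta^2$ when the noise level is $\sigma$ and all neighbouring entries of the similarity matrix differ by at least $\Delta\le\sigma$. They left open how to use the global structure of the matrix when this uniform separation fails.

It fails for most matrices of interest. Under uniform separation, any third item can tell two given items apart. In a band matrix, or whenever similarity flattens out at long range, only a few items can do so, and the learner does not know which. Ordering a well-separated subset does not resolve this: in a binary matrix, such a subset has at most three items.

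**Problem setup.** We assume only that the similarity matrix $M$ is a permuted Robinson matrix, possibly with ties. The loss of a permutation is the distance from the reordered matrix to the Robinson cone. The margin $\kappa_M$ is the smallest loss of a wrong permutation. It is positive exactly when the ordering is identifiable. Section 2 gives the definitions.

**Contribution.** We propose *Active Seriation by Contig Assembly* (ASCA), which runs in polynomial time and uses $\lceil\log_2 n\rceil$ rounds of queries. Up to logarithmic factors, we prove the following.

1. On every matrix, the loss of ASCA is at most $n^3/T$. No algorithm has a better worst-case rate.
2. On every identifiable matrix, ASCA certifies the exact ordering once
$$\mathrm{SNR}_M=\kappa_M T/n^2$$
exceeds one. Below this level, non-adaptive certification is impossible on that very matrix, and adaptive recovery is impossible in the worst case.
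3. Batch methods, which observe all pairs equally often, can match neither guarantee. They lose a factor of about $\sqrt n$ in the first for computational reasons, assuming the planted clique conjecture. They lose a factor $\sqrt n$ in the second for statistical reasons.

The main structural step is a deterministic inequality, Theorem 4.2(b). It shows that if many places in the ordering are locally hard to resolve, then some wrong ordering has a proportionally small loss.

### 1.1 Related work

**Classical seriation.** The noiseless problem is solvable in polynomial time (Atkins et al., 1998). Sharp batch results under noise concern subclasses such as Toeplitz matrices (Cai and Ma, 2022) or bi-Lipschitz matrices (Issartel et al., 2024). For a general matrix, one can average each entry and apply the sup-norm approximation of Chepoi and Seston (2009). This gives loss $O(n^4\ln n/T)$, about $n$ times our bound.

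**Statistical-computational gaps.** For matrices with unimodal columns, the rate-optimal estimator of Flammarion et al. (2019) is not known to be efficiently computable. Berenfeld et al. (2024) gave low-degree evidence of a gap for batch seriation in Frobenius loss. To compare the two sampling models under exactly our loss, we include a short planted clique reduction. It uses a padding idea of Kothari et al. (2023).

**Bandits and active ranking.** Saad et al. (2023) rank experts at a cost governed by the Euclidean distances between consecutive rows. They search for informative columns at several scales, and our sampling rule uses the same trade-off between breadth and depth. In ranking, an informative column says which of two items comes first. In seriation, it only relates the orientations of two pairs. Our schedule resembles sequential halving (Karnin et al., 2013), and our complexity $H_M$ has the form of the one in Audibert et al. (2010).

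**Combinatorial tools.** Parity constraints between ordered pairs appear in McConnell's (2004) certificate for the consecutive-ones property. Related structures for exact Robinson matrices are studied by Laurent et al. (2017) and Carmona et al. (2024). Rounding a tournament by quicksort is due to Ailon et al. (2008). Our passage from local violations to a global distance adapts ideas from monotonicity testing (Dodis et al., 1999).

## 2 Problem setup

### 2.1 Similarity matrix and orderings

Throughout, $n\ge4$. A permutation $\tau$ of $[n]$ places item $i$ at position $\tau_i$, and "between" always means strictly between. We write $\wedge$ for the minimum and $\vee$ for the maximum.

**Definition 2.1.** The cone $\mathcal R_\tau$ consists of the real symmetric matrices $M$ such that $M_{uw}\le M_{uv}\wedge M_{vw}$ whenever $v$ is between $u$ and $w$ in $\tau$. If $M\in\mathcal R_\pi$, we call $M$ *pre-R* and $\pi$ an *ordering* of $M$.

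Ties are allowed and entries need not be bounded. We fix an ordering $\pi$ of $M$. Its reverse $\pi^{\rm rev}$ is also an ordering, and there may be others.

Diagonal entries are never observed, and we set $M_{ll}=+\infty$. Every row is then unimodal:
$$M_{lv}\ge M_{lu}\wedge M_{lw}\quad\text{for all } l,\text{ whenever $v$ is between $u$ and $w$ in $\pi$.}\tag{1}$$

### 2.2 Observation model

At each of at most $T$ steps, the algorithm chooses two distinct items $i,j$. It receives a fresh independent sample with mean $M_{ij}$ and $\sigma$-sub-Gaussian noise, where $\sigma>0$ is known. Bernoulli observations correspond to $\sigma=1/2$.

An algorithm is *non-adaptive* if it chooses all its queries, possibly at random, before seeing any data. It is a *batch* algorithm if it queries every pair equally often.

The algorithm returns a permutation $\hat\pi$, which it may mark as *certified*. It is *$\delta$-sound* if, on every pre-R matrix, it certifies a permutation that is not an ordering with probability at most $\delta$.

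### 2.3 Loss, margin and junction gaps

Let $\phi(x)=1\wedge(x^2/\sigma^2)$. Up to constants, this is the squared Hellinger distance between two Gaussian observations whose means differ by $x$. Define the *loss* and the *margin* by
$$\ell_M(\tau)=\inf_{M'\in\mathcal R_\tau}\sum_{i<j}\phi(M_{ij}-M'_{ij}),\qquad \kappa_M=\min_{\tau\notin\{\pi,\pi^{\rm rev}\}}\ell_M(\tau).$$
The loss vanishes exactly on the orderings of $M$. If the entries lie in $[0,1]$, clipping $M'$ shows that
$$\sigma^2\ell_M(\tau)\le\min_{M'\in\mathcal R_\tau}\sum_{i<j}(M_{ij}-M'_{ij})^2\le(\sigma^2\vee1)\,\ell_M(\tau).$$
For binary data, $\ell_M$ is therefore the usual squared Frobenius loss up to constants. As $\sigma\to0$, it counts the entries that must be changed.

Uniform separation is one way to have a large margin.

**Lemma 2.2.** Suppose that $M_{uv}\ge M_{uw}+\Delta$ whenever $v$ is between $u$ and $w$ in $\pi$, where $\Delta>0$. Then $\kappa_M\ge\frac{n-1}2\phi(\Delta/2)$.

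The proof is in Appendix C.

We also need a local measure of difficulty. To define it, number the items along $\pi$. For distinct $u,v,w$ and an interval $I$, put
$$d_l(u,v,w)=(M_{lu}\wedge M_{lw}-M_{lv})_+,\qquad \beta_l(I)=\max_{u,v\in I,\ w\notin I}d_l(u,v,w),\qquad g(I)=\sum_{l=1}^n\phi(\beta_l(I)).$$
An empty maximum is zero. Thus $\beta_l(I)$ measures the valley that reversing $I$ would create in row $l$.

The *junctions* are the $n-1$ pairs $\{p,p+1\}$. The *gap* of a junction is the minimum of $g(I)$ over the intervals with at least two items that contain exactly one of $p$ and $p+1$. With the gaps sorted as $g_{(1)}\le\dots\le g_{(n-1)}$, let
$$H_M=\max_{1\le m\le n-1}\frac{mn}{g_{(m)}}\ \in[n-1,\infty].$$

## 3 Seriation procedure

ASCA maintains a set of *links*, which are pairs of items that it has shown to be consecutive. The links form paths, called *contigs*. Initially there are no links. The *active set* $V$ consists of the ends of the contigs, that is, the items with at most one link.

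There are at most $Q=\lceil\log_2n\rceil$ rounds, each using fresh samples. Put $L=\ln(2n^4/\delta)$, where $\delta$ is the confidence parameter.

**(i) Sampling rule.** Draw a uniformly random permutation $r$ of $[n]$, and set
$$B=\frac{T}{Q\,|V|\ln(en)},\qquad N_l=\Big\lfloor\frac B{r_l}\Big\rfloor,\qquad \epsilon_l=\sigma\sqrt{2L/N_l},$$
with $\epsilon_l=\infty$ if $N_l=0$. For every $l$ with $N_l\ge1$ and every $u\in V\setminus\{l\}$, query $\{l,u\}$ exactly $N_l$ times, and call the average $Y_l(u)$. The round costs at most $T/Q$ queries.

A few rows are thus measured precisely and many are measured coarsely. The precise rows detect weak differences shared by many rows. The coarse rows detect strong differences confined to a few.

**(ii) Sign equations.** Introduce unknowns $x_{uv}=-x_{vu}\in\{\pm1\}$, where $x_{uv}=1$ stands for "$u$ precedes $v$". If $l$ is more similar to $u$ than to $v$, then $l$ and $u$ lie on the same side of $v$. We therefore impose
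$$x_{lv}=x_{uv}\quad\text{if } N_l\ge1,\ u,v\in V\setminus\{l\}\text{ and }Y_l(u)>Y_l(v)+2\epsilon_l,\tag{2}$$
$$x_{av}=x_{bv}\quad\text{if $\{a,b\}$ is a link and } v\notin\{a,b\}.\tag{3}$$
Transitivity is not imposed, so the system can be solved by computing connected components.

**(iii) Assembly.** A pair $\{a,b\}$ becomes a link if every solution satisfies $x_{av}=x_{bv}$ for all $v\notin\{a,b\}$. As contigs merge, $V$ shrinks and the remaining ends receive more samples. If the links form one path through all items, ASCA returns this path and certifies it.

**(iv) Rounding.** If this never happens, ASCA takes any solution $x$ of the *first* round's system. It returns the result $\tilde\pi$ of quicksort with comparisons $x$ and arbitrary pivots.

Appendix A gives the pseudocode and the running time.

## 4 Performance analysis

Below, $C$, $c$ and $n_0$ denote positive absolute constants.

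### 4.1 Upper bounds for ASCA

**Theorem 4.1 (Every Robinson matrix).** Let $T\ge1$ and $\delta\in(0,1/2)$, and put
$$\lambda=C\,\frac{n^2}{T}\,\ln^3(n)\ln^2(n/\delta).$$
ASCA is $\delta$-sound, makes at most $T$ queries, and runs in time $O(T+n^3\ln n)$. For every pre-R matrix $M$, the following hold with probability at least $1-\delta$.

(a) $\ell_M(\hat\pi)\le n\lambda$.

(b) If $\kappa_M\ge\lambda$, then $\hat\pi$ is certified and belongs to $\{\pi,\pi^{\rm rev}\}$.

Part (a) does not even require identifiability. By Lemma 2.2, part (b) recovers the sample complexity under uniform separation, up to logarithms. It follows from a finer statement.

**Theorem 4.2 (Instance-dependent bound).** Let $M$ be pre-R.

(a) The conclusion of Theorem 4.1(b) holds, with probability at least $1-\delta$, as soon as $T\ge C H_M\ln^2(n)\ln^2(n/\delta)$.

(b) If $\kappa_M>0$, then $H_M\le1080\,n^2\lceil\log_2n\rceil/\kappa_M$.

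Both theorems are proved in Appendix B.

The complexity $H_M$ can be much smaller than $n^2/\kappa_M$. Let $M_{ij}=-|z_i-z_j|$, for points on a line with spacing $\sigma$ except for one spacing $\sigma/\sqrt n$. Exchanging the two close points shows that $\kappa_M\le2$. These two points form an interval with $g(I)\asymp1$. Every other proper interval with at least two items has $g(I)\gtrsim n$. Hence $H_M\asymp n$, while $n^2/\kappa_M\gtrsim n^2$.

### 4.2 Matching lower bounds

A *relabelling* of $M$ is a simultaneous permutation of its rows and columns.

**Theorem 4.3 (Optimality).** Suppose that the noise is Gaussian with variance $\sigma^2$.

(a) Let $n\ge n_0$ and $T\ge n$. For every adaptive algorithm, there is a pre-R matrix $M$ on which $\ell_M(\hat\pi)\ge cn^3/T$ with probability at least $1/2$.

(b) Let $M$ be *any* pre-R matrix with $\kappa_M>0$. Suppose that a non-adaptive $\frac14$-sound algorithm certifies a correct ordering with probability at least $3/4$ on every relabelling of $M$. Then $T\ge n(n-1)/(16\kappa_M)$.

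(c) Let $n\ge9$, $0<\kappa\le(n-1)/8$ and $T\le n(n-1)\ln n/(512\kappa)$. Every adaptive algorithm fails to recover the ordering with probability at least $1/2$ on some pre-R matrix with $\kappa_M\ge\kappa$.

The proof is in Appendix C. The design in (b) may be tailored to the sorted version of $M$. Part (c) follows from the lower bound of Cheshire and Issartel (2026).

### 4.3 Sample complexity at fixed confidence

The certificate supplies a stopping rule. This gives a fixed-confidence procedure, which Cheshire and Issartel also asked for, in the case of known $\sigma$.

**Corollary 4.4.** For $\delta\in(0,1/2)$, there is a $\delta$-sound algorithm that takes no budget as input and has the following property. On every pre-R matrix with $\kappa_M>0$, with probability at least $1-\delta$, it certifies the ordering after at most
$$C\,H_M\ln^2(n)\,\ln^2(n\ln H_M)\,\ln(1/\delta)$$
queries.

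### 4.4 Comparison with batch seriation

We use the following form of the planted clique conjecture. For fixed $\varepsilon>0$ and $k\le N^{1/2-\varepsilon}$, no randomized polynomial-time test distinguishes $G(N,1/2)$ from the same graph with a planted $k$-clique with non-vanishing advantage.

**Proposition 4.5 (Two barriers for batch methods).**

(a) Assume the conjecture and fix $\varepsilon>0$. No polynomial-time algorithm that sees one Bernoulli observation per pair achieves $\ell_M(\hat\pi)\le n^{3/2-\varepsilon}$ with probability at least $1/2$, for all large $n$ and all pre-R matrices with entries in $[0,1]$.

(b) Let $n\ge n_0$, $k\ge1$ and $T=k\binom n2$, with Gaussian noise. Every batch algorithm, efficient or not, fails to recover the ordering with probability at least $1/3$ on some pre-R matrix with $\mathrm{SNR}_M\ge c\sqrt n$.

The proof is in Appendix D. With the same budgets and $\delta=1/n$, ASCA has loss $O(n\ln^5n)$ in setting (a). In setting (b), it recovers the ordering once $\mathrm{SNR}_M\ge C\ln^5n$.

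## 5 Discussion

**Gain from active learning.** Choosing the queries helps in two ways. The loss bound uses only the first round, so uneven replication is already enough to remove the computational barrier. Adaptivity then moves the budget to the unresolved junctions. In the example of Section 4.1, this saves a factor of nearly $n$ over every sound non-adaptive design.

**Noise regimes.** No relation between $\sigma$ and the entries is needed. As $\sigma\to0$, Theorem 4.1(b) says that $\tilde O(n^2/k)$ queries suffice whenever at least $k$ entries must be changed to make another ordering valid.

**Limitations and future directions.** The logarithmic factors are not optimized. Under uniform separation, the bound of Cheshire and Issartel is sharper and needs no knowledge of $\sigma$. Like theirs, our model gives independent noise on repeated queries. Finally, we do not claim that $H_M$ is optimal among *adaptive* algorithms on each individual matrix. For some matrices, a binary search may locate informative rows faster than random sampling.

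## Appendix A. Algorithmic details

**Procedure ASCA$(T,\sigma,\delta)$.** Start with no links. For $t=1,\dots,Q$:

1. Compute $V$ and sample as in Section 3(i).
2. Form the system (2)–(3). If it has no solution, return any permutation, uncertified.
3. If $t=1$, compute $\tilde\pi$ as in Section 3(iv).
4. Add links as in Section 3(iii). If they form one path through all items, return it, certified. If they do not form disjoint paths, return $\tilde\pi$, uncertified.

After round $Q$, return $\tilde\pi$, uncertified.

To solve the system, form a graph on the ordered pairs of items. Each equation $x_{av}=x_{bv}$ joins $(a,v)$ to $(b,v)$ and $(v,a)$ to $(v,b)$. The system is solvable if and only if no component contains both a pair and its reverse. In that case, the solutions assign opposite signs to mirror components. Two unknowns then agree in all solutions exactly when they lie in the same component. A round therefore takes $O(n^3)$ operations besides sampling.

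## Appendix B. Proofs of the upper bounds

Unless stated otherwise, items are numbered along $\pi$. Put
$$\eta=258\,nL^2Q\ln(en)/T,$$
so that $\eta|V|=258\,nL^2/B$ in each round. We state four lemmas, deduce the theorems, and then prove the lemmas in Appendix B.5.

**Lemma B.1 (Good event).** With probability at least $1-\delta$, the following hold in every round.

(G1) Every computed average satisfies $|Y_l(u)-M_{lu}|\le\epsilon_l$.

(G2) Let $b$ be one of the vectors $(d_l(u,v,w))_l$ or $(\beta_l(I))_l$. If $b_l\le8\epsilon_l$ for all $l$, then $\sum_l\phi(b_l)<\eta|V|$.

**Lemma B.2 (Intervals).** For intervals $I$ and $J$, we have $\beta_l(I\cap J)\le\beta_l(I)\vee\beta_l(J)$. Moreover, for $i<j$,
$$\beta_l([i,j])=d_l(i,j,i-1)\vee d_l(j,i,j+1),$$
where a term with an index outside $[n]$ is zero.

**Lemma B.3 (Repair).** Let $\tau$ be a permutation, and let $e_l(u)\ge0$ be real numbers, for $l\ne u$. Suppose that
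$$M_{lu}-M_{lv}\le e_l(u)+e_l(v)\quad\text{whenever $v$ is between $l$ and $u$ in $\tau$.}\tag{4}$$
Then $\ell_M(\tau)\le54\sum_{l\ne u}\phi(e_l(u))$.

**Lemma B.4 (Quicksort).** Let $\to$ be a tournament on $[n]$, let $f:[n]\to\mathbb R\cup\{+\infty\}$, and let $h\ge0$. Suppose that $u\to v\to w$ implies $f(v)\ge f(u)\wedge f(w)-h$. Then, in any output of quicksort, $f(v)\ge f(u)\wedge f(w)-3h$ whenever $v$ is between $u$ and $w$.

We work on the event of Lemma B.1. By (G1), the condition in (2) implies $M_{lu}>M_{lv}$, so the true signs satisfy (2). If all current links are junctions, the true signs also satisfy (3). In that case no item lies between the two items of a new link, so new links are junctions too.

By induction, every system is solvable and every link is a junction. A certified output is therefore $\pi$ or $\pi^{\rm rev}$, which proves soundness.

### B.1 Proof of Theorem 4.2(a)

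Fix a round. Call an interval with at least two items *closed* if no link has exactly one item in it and $\beta_l(I)\le8\epsilon_l$ for all $l$. The interval $[n]$ is closed. By Lemma B.2, an intersection of closed intervals is closed if it has at least two items. Each $[i,j]$ with $i<j$ therefore lies in a smallest closed interval, denoted $\mathrm{cl}[i,j]$.

*Step 1: if $\mathrm{cl}[i,j]=[i',j']$, then every solution satisfies $x_{ij}=x_{i'j'}$.* Suppose that $[i,j]$ is not closed. Up to left-right symmetry, there are two cases.

- The pair $\{i-1,i\}$ is a link. Then (3) gives $x_{ij}=x_{i-1,j}$, and $i-1\in\mathrm{cl}[i,j]$.
- No link leaves $[i,j]$ and, by Lemma B.2, $d_l(i,j,i-1)>8\epsilon_l$ for some $l$. Then $l\ne j$, and the items $i-1,i,j$ are active. By (G1) and (2), $x_{ij}=x_{lj}=x_{i-1,j}$, where one equality is trivial if $l\in\{i-1,i\}$. Also $i-1\in\mathrm{cl}[i,j]$, since otherwise the same triple would give $\beta_l(\mathrm{cl}[i,j])>8\epsilon_l$.

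In both cases the interval grows by one item, while its sign and its closure are unchanged. Iterating proves the claim.

*Step 2: every junction with gap at least $\eta|V|$ is a link after the round.* Let $\{p,p+1\}$ be such a junction. By (G2), no closed interval contains exactly one of its two items. Hence $\mathrm{cl}[p+1,v]=\mathrm{cl}[p,v]$ for $v>p+1$, and $\mathrm{cl}[v,p]=\mathrm{cl}[v,p+1]$ for $v<p$. By Step 1, all solutions satisfy $x_{pv}=x_{p+1,v}$ for every $v\notin\{p,p+1\}$.

*Step 3: halving.* Suppose that $m\ge1$ junctions are unlinked before the round and $m'\ge1$ after it. There are $m+1$ contigs before the round, so $|V|\le2(m+1)\le4m$. By Step 2,
$$m'n/H_M\le g_{(m')}<4\eta m.$$
For $C$ large enough, the assumption on $T$ gives $\eta H_M\le n/8$, and so $m'<m/2$. Since $n-1<2^Q$, all junctions are linked after at most $Q$ rounds. ∎

### B.2 Proof of Theorem 4.2(b)

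Fix $m$ and put $\gamma=g_{(m)}$. We must show that $\kappa_M\le1080\,nQ\gamma/m$. We construct many wrong permutations and bound the sum of their losses.

*Step 1: a chain of intervals.* Each of $m$ junctions borders an interval $I\ne[n]$ with $|I|\ge2$ and $g(I)\le\gamma$. After reversing $\pi$ if needed, at least $m/2$ of these intervals lie to the right of their junctions. These have distinct left endpoints.

Bisect $[n]$ recursively into blocks. The blocks with at least two items have total size at most $nQ$. Assign each of our intervals to the smallest block containing it. Some block $D$ receives
$$k\ge m|D|/(2nQ)\tag{5}$$
intervals. Write them as $[i_t,j_t]$ with $i_1<\dots<i_k$. All of them contain $z$ and $z+1$, where $z$ is the last item in the left half of $D$.

Define $K_t=[i_t,\min_{s\le t}j_s]$ for $t\le k$, and $K_{k+1}=\{z\}$. Then
$$D\supseteq K_1\supsetneq K_2\supsetneq\dots\supsetneq K_{k+1},\qquad K_1\ne[n].$$
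For $t\le k$, the interval $K_t$ is the intersection of at most two of the original intervals. Lemma B.2 thus gives $g(K_t)\le2\gamma$. Also $g(K_{k+1})=0$.

*Step 2: one wrong permutation for each $t\le k$.* Write $I=K_t$, $J=K_{t+1}$ and $S_t=I\setminus J$. Let $\tau^t$ be obtained by reversing $I$ and then reversing $J$ back. It inverts exactly the pairs that are contained in $I$ but not in $J$. Some pairs are inverted and some are not, so $\ell_M(\tau^t)\ge\kappa_M$.

Put $b_l=\beta_l(I)\vee\beta_l(J)$, so that $\sum_l\phi(b_l)\le4\gamma$. For $l\neq u$, define
$$e_l(u)=\begin{cases}b_l&\text{if }u\in S_t,\\ b_u&\text{if }l\in S_t,\ u\notin I,\\ |M_{lu}-M_{lz}|&\text{if }l\in S_t,\ u\in J,\\ 0&\text{otherwise.}\end{cases}$$

We check (4). Let $v$ be between $l$ and $u$ in $\tau^t$, with $M_{lu}>M_{lv}$. Then $v$ is not between $l$ and $u$ in $\pi$, so exactly one of the pairs $\{v,l\}$ and $\{v,u\}$ is inverted. It follows that some $K\in\{I,J\}$ contains $v$ and exactly one of $l,u$. Since $d_l$ is symmetric in its first and last arguments,
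$$M_{lu}-M_{lv}=d_l(u,v,l)\le\beta_l(K)\le b_l.$$
This proves (4) if $u$ or $v$ belongs to $S_t$.

Otherwise $l\in S_t$, because every inverted pair meets $S_t$. Moreover $v\in I\setminus S_t=J$. Two cases remain.

- If $u\in J$, then (4) is the triangle inequality.
- If $u\notin I$, then $l$ is between $u$ and $v$ in $\pi$, so $M_{lv}\ge M_{uv}$. Hence
$$M_{lu}-M_{lv}\le M_{ul}-M_{uv}=d_u(l,v,u)\le\beta_u(I)\le e_l(u).$$

Lemma B.3 now gives
$$\kappa_M\le54\Big(8\gamma|S_t|+\sum_{l\in S_t}\sum_{u\in K_{t+1}}\phi(M_{lu}-M_{lz})\Big).\tag{6}$$

*Step 3: summing over the chain.* The sets $S_t$ are disjoint subsets of $D$, so the terms $8\gamma|S_t|$ add up to at most $8\gamma|D|$.

For the double sums, fix $u\in K_1\setminus\{z\}$, and let $K_s$ be the smallest member of the chain containing $u$. Every $l$ that is paired with $u$ lies outside $K_s$ and occurs for only one $t$. Taking $w=l$ in the definition of $\beta_l$ gives $|M_{lu}-M_{lz}|\le\beta_l(K_s)$. The total contribution of $u$ is thus at most $g(K_s)\le2\gamma$.

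Summing (6) over $t$ yields $k\kappa_M\le540\gamma|D|$. Together with (5), this proves the claim. ∎

### B.3 Proof of Theorem 4.1

Part (b) follows from Theorem 4.2. A certified output has zero loss, so for (a) it suffices to bound $\ell_M(\tilde\pi)$. All quantities below refer to the first round, in which $V=[n]$.

*Step 1: triples.* Write $u\to v$ if $x_{uv}=1$. Fix $l$ with $N_l\ge1$, and set $Y_l(l)=+\infty$. If $Y_l(v)<Y_l(u)\wedge Y_l(w)-2\epsilon_l$, then (2) gives $x_{uv}=x_{lv}=x_{wv}$, which excludes $u\to v\to w$. So Lemma B.4 applies with $f=Y_l$ and $h=2\epsilon_l$.

Together with (G1), it gives $d_l(u,v,w)\le8\epsilon_l$ whenever $v$ is between $u$ and $w$ in $\tilde\pi$. This is also true when $N_l=0$. By (G2), every such triple satisfies
$$\sum_l\phi(d_l(u,v,w))\le\eta n.\tag{7}$$

*Step 2: pairs.* Fix $u\ne v$. Let $W$ be the set of items $l$ such that $v$ is between $l$ and $u$ in $\tilde\pi$. Split $W$ into two parts, according to the side of $u$ on which $l$ lies in the *true* ordering.

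In a nonempty part, let $w$ be the item closest to $u$ in $\pi$. Every $l$ in this part has $M_{lw}\ge M_{lu}$, so $(M_{lu}-M_{lv})_+=d_l(u,v,w)$. Since $w\in W$, inequality (7) applies to this triple. Adding the two parts,
$$\sum_{l\in W}\phi\big((M_{lu}-M_{lv})_+\big)\le2\eta n.\tag{8}$$

*Step 3: tolerances.* Now number the items along $\tilde\pi$. For $a\le b$, define
$$D_l(a,b)=D_l(b,a)=\begin{cases}(M_{lb}-M_{la})_+&\text{if }l<a,\\(M_{la}-M_{lb})_+&\text{if }l>b,\\0&\text{otherwise.}\end{cases}$$
By (8), $\sum_l\phi(D_l(a,b))\le4\eta n$.

Take a balanced binary search tree on $[n]$, in which each item has at most $Q$ proper ancestors. Let $e_l(u)$ be the maximum of $D_l(u,z)$ over the ancestors $z$ of $u$, including $u$ itself.

Suppose that $v$ is between $l$ and $u$. The lowest common ancestor $z$ of $u$ and $v$ lies in the interval that they span, endpoints included. Hence
$$M_{lu}-M_{lv}\le D_l(u,z)+D_l(v,z)\le e_l(u)+e_l(v).$$
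Lemma B.3 gives $\ell_M(\tilde\pi)\le54\cdot nQ\cdot4\eta n$, which is at most $n\lambda$ for $C$ large enough. ∎

### B.4 Proof of Corollary 4.4

For $s=1,2,\dots$, run ASCA with budget $2^s$ and confidence parameter $1/(20s^2)$, and stop at the first certificate. Call this process *good* if the events of Lemma B.1 hold in all its runs. This has probability at least $0.9$.

A good process never certifies a wrong permutation. By Theorem 4.2(a), it stops once $2^s\ge CH_M\ln^2(n)\ln^2(20ns^2)$. It thus uses $O(H_M\ln^2(n)\ln^2(n\ln H_M))$ queries.

Run $\lceil4\ln(1/\delta)\rceil$ independent copies, making one query for each in turn. Stop when more than half have certified the same permutation up to reversal, and certify it. By Hoeffding's inequality, more than half of the copies are good with probability at least $1-\delta$. This gives both soundness and the query bound. ∎

### B.5 Proofs of the lemmas

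**Proof of Lemma B.1.** Condition on the earlier rounds. Given $r$, each average violates (G1) with probability at most $2e^{-L}$.

For (G2), fix a vector $b$ with $\sum_l\phi(b_l)\ge258\,nL^2/B$, and put $y_l=\lfloor B\phi(b_l)/(129L)\rfloor$. Then $\sum_ly_l\ge2nL-n\ge nL$. If $r_l\le y_l$, then
$$N_l>129L/\phi(b_l)-1\ge128L/\phi(b_l)\ge128L\sigma^2/b_l^2,$$
which means that $b_l>8\epsilon_l$.

Reveal the ranks $r_l$ in decreasing order of $y_l$. If all earlier ranks exceeded their thresholds, then all ranks up to the current $y_l$ are still available. So the probability that $r_l>y_l$ for every $l$ is at most $\prod_l(1-y_l/n)_+\le e^{-L}$.

A union bound over rounds, averages, triples and intervals gives a failure probability of at most $Q(2n^2+n^3+n^2)e^{-L}\le\delta$. ∎

**Proof of Lemma B.2.** An item outside $I\cap J$ is outside $I$ or outside $J$. This gives the first claim.

In the second claim, the inequality $\ge$ holds by definition. Conversely, let $d_l(u,v,w)>0$ with $u,v\in[i,j]$ and, say, $w<i$. By (1), $v$ is not between $w$ and $u$, so $u<v$.

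The items $i-1$ and $i$ lie in $[w,u]$, so (1) gives $M_{l,i-1}\wedge M_{li}\ge M_{lw}\wedge M_{lu}$. Also $M_{lv}\ge M_{lu}\wedge M_{lj}$ and $M_{lu}>M_{lv}$, so $M_{lj}\le M_{lv}$. Hence $d_l(i,j,i-1)\ge d_l(u,v,w)$. The case $w>j$ is symmetric. ∎

**Proof of Lemma B.3.** Number the items along $\tau$. For $a<b$, let $e(a,b)=e_a(b)\vee e_b(a)$. Let $e^*(a,b)$ be the least $t\ge0$ with the following property: in every interval $Z$ with $a\in Z\subseteq[1,b-1]$, at most $|Z|/3$ items $z$ have $e(z,b)>t$. Taking $Z=\{a\}$ shows that $e^*\ge e$.

Fix $b$ and $t\ge0$. The set $\{a:e^*(a,b)>t\}$ is covered by intervals in which more than a third of the items have $e(z,b)>t$. A minimal subcover contains each point at most twice. Therefore
$$\#\{a:e^*(a,b)>t\}\le6\,\#\{z:e(z,b)>t\}.$$
Integrating against $d\phi(t)$ and summing over $b$ gives $\sum_{a<b}\phi(e^*(a,b))\le6\sum_{a<b}\phi(e(a,b))$.

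Now let $a'\le a<b\le b'$. Each of the conditions $e(z,b)\le e^*(a,b)$ and $e(z,b')\le e^*(a',b')$ fails for at most a third of the items $z\in[a',a]$. Choose $z$ satisfying both. Applying (4) in the rows $b'$, $z$ and $b$ gives
$$M_{a'b'}-M_{ab}=(M_{a'b'}-M_{zb'})+(M_{zb'}-M_{zb})+(M_{zb}-M_{ab})\le3e^*(a',b')+3e^*(a,b).$$
Define a symmetric matrix by
$$M'_{a'b'}=\min_{a'\le a<b\le b'}\big(M_{ab}+3e^*(a,b)\big).$$
It belongs to $\mathcal R_\tau$, and $|M'-M|\le3e^*$ entrywise. Since $\phi(3x)\le9\phi(x)$, the lemma follows. ∎

**Proof of Lemma B.4.** Intervals here refer to the output order. The first item of an interval to be chosen as a pivot is compared with all its other items, and the output respects these comparisons.

Let $u<v<w$ and $\theta=f(u)\wedge f(w)$. Let $p$ be the first pivot of $[u,w]$. Either $p\in\{u,w\}$ or $u\to p\to w$, so $f(p)\ge\theta-h$. If $p=v$, we are done.

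By symmetry, assume $p<v$, so that $p\to y$ for every $y\in[v,w]$. Let $q$ be the first pivot of $[v,w]$. Either $q=w$ or $p\to q\to w$, so $f(q)\ge\theta-2h$. Finally, either $q=v$ or $p\to v\to q$, so $f(v)\ge\theta-3h$. ∎

## Appendix C. Proofs of the lower bounds

We first record a way to bound the loss from below.

**Lemma C.1.** Let $A_1,A_2,A_3$ be sets of $k$ items such that, in $\tau$, all of $A_1$ precedes all of $A_2$, which precedes all of $A_3$. Suppose that $M_{ac}\ge M_{ab}+h$ for all $(a,b,c)\in A_1\times A_2\times A_3$. Then each $M'\in\mathcal R_\tau$ differs from $M$ by at least $h/2$ on at least $k^2$ pairs that meet $A_1$.

*Proof.* Match $A_2$ with $A_3$. For each $a\in A_1$ and each matched couple $(b,c)$, we have $M'_{ab}\ge M'_{ac}$. So one of these two entries has moved by at least $h/2$. The $k^2$ couples of entries are disjoint. ∎

### C.1 Proof of Theorem 4.3(a)

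For $z\in\{\pm1\}^n$, let $M^z_{ij}=h\mathbf 1\{z_i=z_j\}$, where $h^2=\sigma^2n/(50T)$. These matrices are pre-R.

Fix $\tau$, and take three consecutive blocks of $s=\lfloor n/3\rfloor$ items. Draw $z$ uniformly. By Hoeffding's inequality, with probability at least $1-3e^{-s/8}$, the blocks contain at least $s/4$ items of signs $+,-,+$ respectively. Lemma C.1 then gives
$$\ell_{M^z}(\tau)\ge\ell_0:=(s/4)^2h^2/(4\sigma^2)\ge cn^3/T.$$

Let $P_z$ be the law of the interaction under $M^z$, and $P_0$ its law under the zero matrix. Let $\mathcal A_z=\{\ell_{M^z}(\hat\pi)<\ell_0\}$. Write $x$ and $y$ for the averages over $z$ of $P_z(\mathcal A_z)$ and $P_0(\mathcal A_z)$. Since $P_0$ does not depend on $z$, we have $y\le3e^{-s/8}$.

The chain rule gives $\mathrm{KL}(P_z,P_0)\le Th^2/(2\sigma^2)=n/100$, for any adaptive algorithm. Fano's inequality (Gerchinovitz et al., 2020) states that $x\ln(1/y)\le\ln2+\max_z\mathrm{KL}(P_z,P_0)$. Hence $x\le1/2$ for large $n$, and some $z$ has $P_z(\mathcal A_z)\le1/2$. ∎

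### C.2 Proof of Theorem 4.3(b)

Let $\kappa'>\kappa_M$. Choose $\tau\notin\{\pi,\pi^{\rm rev}\}$ and $M'\in\mathcal R_\tau$ with $\sum_{i<j}\phi(M_{ij}-M'_{ij})<\kappa'$. After subtracting a small multiple of $|\tau_i-\tau_j|$, we may assume that $\tau$ and its reverse are the only orderings of $M'$.

The algorithm certifies $\pi$ or $\pi^{\rm rev}$ with probability at least $3/4$ under $M$, and at most $1/4$ under $M'$. The two laws of the interaction are thus at total variation distance at least $1/2$. Their Hellinger affinity $\rho$ satisfies $\mathrm{TV}^2\le2(1-\rho)$, so $1-\rho\ge1/8$.

Let $N_{ij}$ be the number of queries of $\{i,j\}$. The law of these counts does not depend on the matrix. Therefore
$$\frac18\le1-\rho=1-\mathbb E\prod_{i<j}e^{-N_{ij}(M_{ij}-M'_{ij})^2/(8\sigma^2)}\le\sum_{i<j}\mathbb E[N_{ij}]\,\phi(M_{ij}-M'_{ij}).$$
The last step uses $1-\prod_t a_t\le\sum_t(1-a_t)$ for $a_t\in[0,1]$, with one factor per query.

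The same inequality holds after any common relabelling of $M$ and $M'$. Averaging over relabellings gives $1/8\le T\kappa'/\binom n2$. Let $\kappa'$ decrease to $\kappa_M$. ∎

### C.3 Proofs of Lemma 2.2 and Theorem 4.3(c)

Let $M'\in\mathcal R_\tau$. Suppose that in two rows $l$ and $l'$, all off-diagonal entries of $M'$ differ from those of $M$ by less than $\Delta/2$.

In each triple $\{l,l',u\}$, the pair that is extreme in $\pi$ has the strictly smallest entry of $M'$. It is therefore also extreme in $\tau$. After reversing $\tau$ if needed, every item lies on the same side of $l$ in both permutations. On each side, row $l$ of $M'$ is strictly monotone along $\pi$, which forces $\tau=\pi$.

For a wrong $\tau$, at least $n-1$ rows thus contain an entry that has moved by at least $\Delta/2$. This involves at least $(n-1)/2$ pairs, and Lemma 2.2 follows.

For Theorem 4.3(c), we use Proposition E.1 of Cheshire and Issartel (2026). It states that if $n\ge9$, the noise is Gaussian and $T\Delta^2/(n\sigma^2)\le(\ln n)/64$, then every adaptive algorithm fails with probability at least $1/2$ on some relabelling of the matrix $\Delta(n-|i-j|)$. Take $\Delta^2=8\sigma^2\kappa/(n-1)\le\sigma^2$. By Lemma 2.2, this matrix has margin at least $\kappa$. ∎

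## Appendix D. Proof of Proposition 4.5

### D.1 The computational barrier

We may assume $\varepsilon<1/2$. Suppose that such an algorithm exists. Given a graph on $N$ vertices, put $k=4\lfloor N^{(1-\varepsilon)/2}/4\rfloor$ and $q=\lceil N/k\rceil$.

Add $q-1$ disjoint $k$-cliques on new vertices, fill all other new pairs with fair coins, and shuffle the $n\le2N$ vertices. Run the algorithm on the result. If the input had a planted $k$-clique, this is a batch sample from the pre-R matrix equal to $1$ inside $q$ disjoint cliques and to $1/2$ elsewhere.

Call a clique *spread* if its middle $k/2$ items in $\hat\pi$ do not fit in a window of $k$ consecutive positions. In that case, at least $k/4$ non-members lie between its first and last quarters. Lemma C.1 then gives $k^2/16$ pairs that meet the clique and cost at least $\phi(1/4)=1/4$ each. A pair meets at most two cliques, so at most $128\,\ell_M(\hat\pi)/k^2$ cliques are spread.

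Since $n^{3/2-\varepsilon}=o(qk^2)$, at most half of the cliques are spread when the algorithm succeeds and $N$ is large. Given the shuffled graph and its unordered collection of planted cliques, the original clique is uniform in this collection. So, with probability at least $1/4$, some window of length $k$ contains at least $k/2$ of its vertices.

Define the *surplus* of a vertex set as its number of edges minus half its number of pairs. Put $t=k^{3/2}\sqrt{\ln N}$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every set of at most $k$ vertices of $G(N,1/2)$ has surplus in $[-t,t]$. After planting, such a set with at least $k/2$ clique vertices has surplus at least $\frac12\binom{k/2}2-2t>t$.

Now test whether the original vertices in some window have surplus above $t$. This takes polynomial time and has advantage at least $1/4-o(1)$, contradicting the conjecture. ∎

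### D.2 The statistical barrier

Put $h=\sigma/\sqrt k$. Let $\xi_3,\dots,\xi_n$ be independent Bernoulli variables with mean $q=1/(10\sqrt n)$. For $i,j,l\ge3$, define
$$M_{ij}=-2\sigma|i-j|,\qquad M_{12}=0,\qquad M_{1l}=-2\sigma l,\qquad M_{2l}=-2\sigma l+h\xi_l.$$
The identity is an ordering of $M$.

Deleting item $1$ or item $2$ leaves a uniformly $\sigma$-separated matrix. By Lemma 2.2, a permutation that is wrong on either submatrix has loss at least $(n-2)/8$. Up to reversal, the only other wrong permutation exchanges items $1$ and $2$, and its loss is at least $\phi(h/2)\sum_l\xi_l$. With probability $1-o(1)$ we have $\sum_l\xi_l\ge\sqrt n/20$. Then $\kappa_M\ge\sqrt n/(80k)$, so $\mathrm{SNR}_M\ge c\sqrt n$.

Let $P$ be the law of the data, averaged over $\xi$. Let $P'$ be the same law with items $1$ and $2$ exchanged, and let $P_0$ be the law for $\xi=0$. Both $P$ and $P'$ have $\chi^2$-divergence
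$$\big(1+q^2(e-1)\big)^{n-2}-1\le0.018$$
from $P_0$. Hence $\mathrm{TV}(P,P')\le0.14$.

Under one of the two mixtures, the algorithm therefore misses the corresponding ordering with probability at least $0.43$. Discarding the event $\sum_l\xi_l<\sqrt n/20$ leaves a matrix with the required margin on which it fails with probability at least $1/3$. ∎
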